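\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Yb}{\overleftarrow{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{\Large The Price of Error Spending in Group-Sequential Tests\\ of a Normal Mean with Groups of Random Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} Error spending is the standard way to run a sequential test when the group sizes cannot be predicted. We determine what it costs. The observations are normal with known variance, the two hypotheses about the mean are simple, the error levels are fixed, and the distance between the hypotheses tends to zero. The group sizes are bounded, i.i.d.\ copies of $\nu$, and independent of the observations.

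The optimal test then exceeds Wald's lower bound on the average sample number by $E\nu^2/(4E\nu)+o(1)$. We prove that the best error-spending test needs $\delta+o(1)$ observations more than the optimal test, and that knowing all the group sizes in advance saves $\delta+o(1)$ observations, with the same constant $\delta$. This constant depends only on the law of $\nu$, is less than $E\nu^2/(4E\nu)$, and vanishes only for equal groups. One explicit pair of spending functions is optimal to within $o(1)$ under both hypotheses and for every such law. The proof rests on a time reversal that turns error spending into optimal stopping. It also gives the average sample number of this spending test for every bounded sequence of group sizes.}
\\ \\
{\small\noindent\textbf{Keywords:} Group-sequential test; Error spending; Random group size; Optimal stopping; Time reversal}
\\ \\
{\small\noindent\textbf{Subject Classifications:} 62L10, 62L15, 60G40, 60K05.}

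\section{Introduction}

This article is about testing two simple hypotheses when the data arrive in groups whose sizes the statistician does not control. There are two established approaches.

The first one models the sizes as random. \citet{MdS} proposed the random sequential probability ratio test (RSPRT), which compares the likelihood ratio with two constants after each group. \citet{NP} described the optimal tests for independent sizes with known distributions. For identically distributed sizes they proved that the RSPRT is optimal in the sense of \citet{WW}: no test with the same or smaller error probabilities is cheaper under either hypothesis.

The second approach, the usual one in clinical trials, is the error spending of \citet{LD}; see \citet{PTK} for the version with both errors. One fixes in advance how much error probability may be used by the time $t$ observations have been taken, and computes the thresholds from the sizes that actually occur. No model for the sizes is needed, and the errors are controlled conditionally on them.

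How far is the method in common use from the optimum, and which spending functions come closest? The answers we know of are numerical. \citet{J87}, \citet{EJ} and \citet{BJ} found tests for unpredictable group sizes, including error-spending tests, that are nearly optimal in examples. \citet{HJZ} report savings over a standard Lan--DeMets design by direct optimization for given group sizes. The optimality theorem of \citet{TM} compares tests that spend their errors in the same way, so it does not address the cost of the spending constraint.

We answer both questions for a normal mean and bounded i.i.d.\ group sizes, as the hypotheses approach each other at fixed error levels. Let $W_i$ be Wald's lower bound on the average sample number under $H_i$. Up to $o(1)$, the minimal average sample numbers are as follows (Theorem \ref{main}):
\[
\begin{array}{ll}
\text{all group sizes known in advance:}& W_i+E\nu^2/(4E\nu)-\delta,\\[2pt]
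\text{sizes revealed as they occur (RSPRT):}& W_i+E\nu^2/(4E\nu),\\[2pt]
\text{error spending:}& W_i+E\nu^2/(4E\nu)+\delta.
\end{array}
\]
Thus \emph{the price of error spending equals the value of foresight}. The constant $\delta$ is the same for both hypotheses and all error levels. It is positive unless the groups are equal, so no spending functions reach the optimum, even if they are tuned to the law of $\nu$. On the other hand $\delta<E\nu^2/(4E\nu)$, so the loss is less than a quarter of a size-biased mean group. The third value is attained by spending the errors as Wald's continuously monitored test does.

The reason for the identity is that, near a threshold, the forward recursion that computes an error-spending test is the backward induction for an optimal test, with the groups taken in reverse order. This holds for any bounded sequence of sizes (Theorems \ref{foresight} and \ref{spending}).

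Several ingredients have predecessors. Studying discrete observation through a local stopping problem at the boundary goes back to \citet{Ch}. The middle line above belongs to the corrected diffusion approximations of \citet{Si}; we do not claim it as new, although it drops out of our argument. \citet{CCCS} and \citet{EkJ} showed that finding a boundary with a prescribed first-passage distribution is an obstacle problem, or equivalently an optimal stopping problem, and Section \ref{secspend} uses a discrete form of this idea. Borrowing the spending function of an optimal test with many groups was proposed by \citet{EJ}. What is new, to our knowledge, is the first and third lines, the identity between them, and the optimality over all spending functions. Group sizes chosen on the basis of the data, as in \citet{Ba} and \citet{No}, are a different problem.

In Section \ref{s2}, the model and the three classes of tests are defined.

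In Section \ref{s3}, the testing problem is reduced to a stopping problem at a single boundary.

In Section \ref{s4}, foresight and error spending are analyzed for arbitrary bounded group sizes.

In Section \ref{s5}, the main theorem is stated for i.i.d.\ sizes.

The longer proofs are collected in Appendix A.

\section{Notation and Assumptions}\label{s2}

The observations are independent and normal with unit variance. Their mean is $-\theta/2$ under $H_0$ and $\theta/2$ under $H_1$. We join their partial sums by independent Brownian bridges and obtain a Brownian motion $S_t$ with drift $\mp\theta/2$. The log-likelihood ratio is $\Lambda_t=\theta S_t$. Tests may be randomized, so giving them access to the bridges changes nothing.

The group sizes $\nu_1,\nu_2,\dots$ take values in $\{1,\dots,L\}$. They are independent of the observations and have the same law under both hypotheses. The times $t_k=\nu_1+\dots+\nu_k$ are the \emph{looks}, and $\omega=\{t_k\}$ is the \emph{schedule}. We put $t_0=0$ and continue the schedule to negative times with gaps in $\{1,\dots,L\}$. The continuation is stationary if $(\nu_k)$ is stationary, and arbitrary otherwise. We write $\lceil t\rceil$ for the first look at or after $t$, and $\lfloor t\rfloor$ for the last look at or before $t$.

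A test $(\tau,d)$ stops at a look $\tau\in\{t_1,t_2,\dots\}$, almost surely under both hypotheses, and accepts $H_d$. At time $t_k$ an \emph{ordinary} test knows the data so far and $\nu_1,\dots,\nu_k$. A test \emph{with foresight} knows, in addition, the whole schedule. Let
\[
\alpha_k=P_0(\tau=t_k,\,d=1\mid\omega),\qquad \beta_k=P_1(\tau=t_k,\,d=0\mid\omega).
\]
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The restrictions on the error probabilities are
\begin{equation}\label{errors}
E\sum_k\alpha_k\le\alpha,\qquad E\sum_k\beta_k\le\beta .
\end{equation}

An ordinary test is an \emph{error-spending test} if there are nonrandom nondecreasing functions $a$ and $b$, with $a(0)=b(0)=0$, $a\le\alpha$ and $b\le\beta$, such that almost surely
\begin{equation}\label{spend}
\alpha_k\le a(t_k)-a(t_{k-1}),\qquad \beta_k\le b(t_k)-b(t_{k-1})\qquad\text{for all }k\ge1 .
\end{equation}
The functions may depend on $\theta$ and on the law of the sizes, and need not be smooth. Clearly \eqref{spend} implies \eqref{errors}.

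Let $K_i^{\rm f}$, $K_i$ and $K_i^{\rm s}$ be the infima of $E_i\tau$ subject to \eqref{errors} over tests with foresight, ordinary tests and error-spending tests, respectively. Then
\[
K_i^{\rm f}\le K_i\le K_i^{\rm s},\qquad i=0,1.
\]
For i.i.d.\ sizes, an RSPRT with error probabilities exactly $\alpha$ and $\beta$ attains both $K_0$ and $K_1$ \citep[Theorem 5.1]{NP}.

The benchmark is the continuously monitored test of \citet{Wald}. Let
\[
A=\log\frac{\beta}{1-\alpha},\qquad B=\log\frac{1-\beta}{\alpha},\qquad T=\inf\{t:\Lambda_t\notin(A,B)\}.
\]
Rejecting $H_0$ when $\Lambda_T=B$ gives error probabilities $\alpha$ and $\beta$. The expectations $W_i=E_iT$ are
\[
W_0=-2\theta^{-2}\{\alpha B+(1-\alpha)A\},\qquad W_1=2\theta^{-2}\{(1-\beta)B+\beta A\}.
\]
The law of $\theta^2T$ does not depend on $\theta$ and has a density.

Unless stated otherwise, limits are taken as $\theta\to0$ with $\alpha$, $\beta$ and $L$ fixed. The letters $c,C$ denote positive constants that do not depend on $\theta$ or on the schedule. Changing the sign of the observations and exchanging $\alpha$ with $\beta$ exchanges the hypotheses, so proofs are given for $i=0$ only.

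\section{Reduction to a stopping problem at the boundary}\label{s3}

Put $\lambda_0=2(B-A)$ and $\lambda_1=2(e^{-A}-e^{-B})$. Let $\phi_k$ be \emph{penalties}: random variables bounded by a fixed constant, such that $\phi_k$ is a function of the part of the schedule known at time $t_k$. They will serve as Lagrange multipliers for \eqref{spend}. Define
\begin{equation}\label{lagr}
\mathcal L=E_0\tau+E\sum_k\Big[(\theta^{-2}\lambda_0+\phi_k)\alpha_k+(\theta^{-2}\lambda_1+e^{-A}\phi_k)\beta_k\Big].
\end{equation}

Let $g_0(x)=\lambda_1e^x$ and $g_1(x)=\lambda_0$. Let $V=g_0$ on $(-\infty,A]$, let $V=g_1$ on $[B,\infty)$, and let $V(x)=2(1+x-A-e^{x-B})$ on $[A,B]$. This function is bounded and continuously differentiable, and $V\le\min(g_0,g_1)$. It satisfies $(V''-V')/2=-I_{(A,B)}$. With $\psi(u)=2(e^u-1-u)$,
\begin{equation}\label{quad}
g_0(x)-V(x)=\psi(x-A),\qquad g_1(x)-V(x)=\psi(x-B),\qquad A\le x\le B .
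\end{equation}
Write $\phi_\tau$ for $\phi_k$ on $\{\tau=t_k\}$. A change of measure and It\^o's formula give
\begin{equation}\label{ito}
\mathcal L=\frac{V(0)}{\theta^{2}}+E_0\Big[\int_0^\tau I_{\{\Lambda_t\notin(A,B)\}}dt+\frac{(g_d-V)(\Lambda_\tau)}{\theta^{2}}+\phi_\tau e^{(1-d)(\Lambda_\tau-A)}\Big].
\end{equation}
Without penalties this holds for continuously monitored tests too, and the expectation vanishes for Wald's test. Hence
\begin{equation}\label{V0}
V(0)=\theta^2W_0+\lambda_0\alpha+\lambda_1\beta,\qquad W_0\le K_0^{\rm f}\le K_0\le W_0+L .
\end{equation}
The upper bound comes from announcing Wald's decision at time $\lceil T\rceil$.

Near either threshold, \eqref{ito} suggests the following \emph{boundary problem}. Let $Y$ be a standard Brownian motion, independent of the schedule, started at $Y_t=y$. It represents the distance to the threshold, counted positive inside the continuation region. Put
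\begin{equation}\label{w}
w(t,y)=\inf_\sigma E_{t,y}\Big[\int_t^\sigma I_{\{Y_s<0\}}ds+(Y_\sigma^+)^2+\phi_\sigma\Big].
\end{equation}
The infimum is over finite stopping times whose values are looks strictly after $t$. There is an ordinary version and a version with foresight. In each, the expectation is conditional on what is known about the schedule at time $t$.

The process $(Y_s^+)^2-\int_t^sI_{\{Y_u>0\}}du$ is a martingale. So stopping at the first look after $Y$ enters $(-\infty,0]$ costs at most $L$, apart from the penalty. Thus $w$ is bounded, and $0<w\le L$ when there are no penalties.

The boundary problem is stable in the following sense.

\begin{lemma}\label{stab}
Consider a sequence of stopping problems of the form \eqref{w}, with values $w_n(t,y)$, in which $Y$ has a constant drift tending to $0$ and the costs are modified. Suppose that there is a constant $C$ such that the following holds for every box $[t,t+M]\times[-M,M]$.
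\begin{itemize}
\item[\rm(i)] In the box, the running and stopping costs differ from those of \eqref{w} by amounts that tend to $0$ uniformly.
\item[\rm(ii)] For large $n$, $w_n(t,y)$ is the value of the problem ended on leaving the box, with some terminal cost bounded in absolute value by $C$.
\end{itemize}
Then $w_n(t,y)-w(t,y)\to0$. Here $t$, the law of the schedule, the penalties, and $y$ in a bounded set may all vary with $n$.
\end{lemma}

\begin{theorem}\label{reduction}
Consider either ordinary tests or tests with foresight, and the corresponding version of $w$. For every sufficiently large fixed $r$, uniformly in the law of the schedule,
\begin{equation}\label{red}
\inf_{(\tau,d)}\mathcal L=\theta^{-2}V(0)+E_0w(T,r)+o(1).
\end{equation}
If $w$ is defined without penalties, then $K_0$ in the first case, and $K_0^{\rm f}$ in the second, equals
\begin{equation}\label{red2}
W_0+E_0w(T,r)+o(1).
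\end{equation}
\end{theorem}

The proofs of Lemma \ref{stab} and Theorem \ref{reduction} are in the Appendix.

\section{Arbitrary sequences of group sizes}\label{s4}

\subsection{Group sizes known in advance}

Let $w_\omega$ be the function \eqref{w} for a known schedule $\omega$ and no penalties. Let $Q_nf(y)=Ef(y+\sqrt n\,\xi)$, where $\xi$ is standard normal. The gain from continuing at the $k$th look is $u_k(y)=(y^+)^2-w_\omega(t_k,y)$. The dynamic programming equation reads
\begin{equation}\label{bell}
u_k=Q_{\nu_{k+1}}u_{k+1}^+-\nu_{k+1}.
\end{equation}

Since $w_\omega\le L$, it is never optimal to stop above $\sqrt L$. So, if $\eta$ is the time that $Y$ needs to descend from $r\ge\sqrt L$ to $\sqrt L$,
\begin{equation}\label{shift}
w_\omega(t,r)=E\,w_\omega(t+\eta,\sqrt L).
\end{equation}
The total variation distance between the laws of $T$ and $T\pm\eta$ tends to $0$. Theorem \ref{reduction} therefore gives the following.

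\begin{theorem}\label{foresight}
Uniformly over all laws of group sizes bounded by $L$, including nonrandom sizes,
\[
K_i^{\rm f}=W_i+E_i\,w_\omega(T,\sqrt L)+o(1),\qquad i=0,1.
\]
\end{theorem}

\subsection{Error spending}\label{secspend}

Wald's test spends its errors according to the functions
\begin{equation}\label{waldspend}
a_*(s)=P_0(\theta^2T\le s,\ \Lambda_T=B),\qquad b_*(s)=P_1(\theta^2T\le s,\ \Lambda_T=A),
\end{equation}
which depend only on $\alpha$ and $\beta$. Explicitly,
\[
a_*'(s)=\frac{\pi e^{-B/2-s/8}}{(B-A)^2}\sum_{j\ge1}j\sin\Big(\frac{j\pi B}{B-A}\Big)\exp\Big(-\frac{j^2\pi^2s}{2(B-A)^2}\Big),
\]
and $b_*'$ is obtained on replacing $(A,B)$ by $(-B,-A)$. Both derivatives are positive and continuous on $(0,\infty)$, tend to $0$ as $s\to0$, and are $O(e^{-s/8})$.

Let $\tau^*$ be the stopping time of the Lan--DeMets test with $a(t)=a_*(\theta^2t)$ and $b(t)=b_*(\theta^2t)$. At the $k$th look this test finds $A_k$ and $B_k$ from
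\begin{align*}
P_0(\tau^*\ge t_k,\ \Lambda_{t_k}\ge B_k\mid\omega)&=a(t_k)-a(t_{k-1}),\\
P_1(\tau^*\ge t_k,\ \Lambda_{t_k}\le A_k\mid\omega)&=b(t_k)-b(t_{k-1}).
\end{align*}
If an equation has no finite solution, we put $B_k=-\infty$ or $A_k=\infty$, respectively. The test rejects $H_0$ if $\Lambda_{t_k}\ge B_k$. Otherwise it accepts $H_0$ if $\Lambda_{t_k}\le A_k$, and continues if not. A look with $A_k\ge B_k$ is \emph{final}. The test satisfies \eqref{spend} and makes no use of the law of the sizes.

The next lemma shows in particular that the test terminates. It is a comparison of the kind found in \citet{We} and \citet{TM}.

\begin{lemma}\label{dom}
For every $\theta$, every schedule and every $k$,
\[
P_i(\tau^*>t_k\mid\omega)\le P_i(T>t_k\mid\omega),\qquad i=0,1.
\]
\end{lemma}

So $\tau^*$ is stochastically no larger than $\lceil T\rceil$. To see informally by how much, let $h_k(y)$ be the $P_0$-probability that the test continues after the $k$th look with $S_{t_k}>B/\theta-y$. Locally the allotted error is $p\nu_k$ for a nearly constant $p$. Neglecting the drift,
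\[
h_k/p=\big(Q_{\nu_k}(h_{k-1}/p)-\nu_k\big)^+ .
\]
This is \eqref{bell} for the mirrored schedule $-\omega$. The following theorem makes the observation precise.

\begin{theorem}\label{spending}
Uniformly over all schedules with group sizes bounded by $L$,
\[
E_i(\tau^*\mid\omega)=E_i\big(\lceil T\rceil-w_{-\omega}(-T,\sqrt L)\ \big|\ \omega\big)+o(1),\qquad i=0,1.
\]
\end{theorem}

Lemma \ref{dom} and Theorem \ref{spending} are proved in the Appendix.

Now let $(\nu_k)$ be stationary and ergodic. Write $E^*$ for expectation over the time-stationary version of the schedule. In that version the gap covering the origin is size-biased and the origin is uniform in it. Define
\begin{equation}\label{kappa}
\mu=E^*\lceil0\rceil=\frac{E\nu^2}{2E\nu},\qquad \kappa=E^*w_\omega(0,\sqrt L),\qquad \overleftarrow\kappa=E^*w_{-\omega}(0,\sqrt L).
\end{equation}
Thus $\overleftarrow\kappa$ is the constant $\kappa$ of the reversed sequence. By \eqref{shift}, $\sqrt L$ can be replaced here by any larger number.

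For bounded measurable $F$, the ergodic theorem gives $n^{-1}\int_0^nF(\omega-t)\,dt\to E^*F$ almost surely. Since $\theta^2T$ has a fixed density, $E_iF(\omega-T)\to E^*F$. Theorems \ref{foresight} and \ref{spending} now yield:

\begin{corollary}\label{ergodic}
For bounded stationary ergodic group sizes and $i=0,1$,
\[
K_i^{\rm f}=W_i+\kappa+o(1),\qquad E_i\tau^*=W_i+\mu-\overleftarrow\kappa+o(1).
\]
\end{corollary}

\section{The price of error spending for i.i.d.\ group sizes}\label{s5}

In this section the sizes are i.i.d., so $\overleftarrow\kappa=\kappa$. The main remaining task is to show that no other spending functions do better than \eqref{waldspend}. We do this by building penalties from a stopping rule that runs backward in time.

Fix $m\ge1$ and let $Z_k=(\nu_k,\nu_{k-1},\dots,\nu_{k-m+1})$. Let $\gamma$ be a real function on the finite set of values of $Z_k$, and attach the threshold $\gamma(Z_k)$ to the $k$th look. Let $\sigma$ be the first look at which $Y$ is at or below the threshold.

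The same thresholds can be used in the other direction. On the time-stationary schedule, start a Brownian motion at time $0$ from a level $y\ge\max\gamma$ and run it toward negative times. Stop it at the first look it meets at which it is at or below the threshold, and call its position $\Yb$. By stationarity, the law of $\Yb$ does not depend on $y$. Adding a constant to $\gamma$ adds the same constant to $\Yb$.

\begin{lemma}\label{reversal}
Suppose that $E^*\Yb=0$. Then there is a function $\phi$, constant if $\gamma$ is constant, with the following properties.
\begin{itemize}
\item[\rm(a)] $E[\nu_k\phi(Z_k)]/E\nu=E^*\Yb^2-\mu$.
\item[\rm(b)] In the ordinary boundary problem with penalties $\phi(Z_k)$, started at any time $t\ge mL$, the rule $\sigma$ is optimal. Moreover $w(t,y)\to0$ as $y\to\infty$, uniformly in $t$ and in the past of the schedule.
\end{itemize}
\end{lemma}

For the backward motion, $Z_k$ lists the \emph{next} $m$ groups. So the backward motion can have almost complete foresight.

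\begin{lemma}\label{memory}
For every $\eta>0$ there are $m$ and $\gamma$ with $E^*\Yb=0$ and $E^*\Yb^2\le\kappa+\eta$.
\end{lemma}

These two lemmas lead to the main result. All three proofs are in the Appendix.

\begin{theorem}\label{main}
In the normal model of Section \ref{s2}, let the group sizes be bounded and i.i.d. Put $\delta=E\nu^2/(4E\nu)-\kappa$, with $\kappa$ given by \eqref{kappa}. Then, as $\theta\to0$, for $i=0,1$,
\begin{align}
K_i^{\rm f}&=W_i+\frac{E\nu^2}{4E\nu}-\delta+o(1),\label{m1}\\
K_i&=W_i+\frac{E\nu^2}{4E\nu}+o(1),\label{m2}\\
K_i^{\rm s}&=W_i+\frac{E\nu^2}{4E\nu}+\delta+o(1).\label{m3}
\end{align}
The test with the spending functions \eqref{waldspend} satisfies $E_i\tau^*=K_i^{\rm s}+o(1)$ for both $i=0$ and $i=1$. The constant $\delta$ depends only on the law of $\nu$ and satisfies $0\le\delta<E\nu^2/(4E\nu)$. It is zero if and only if $\nu$ is constant.
\end{theorem}

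\begin{remark}
Among error-spending tests, $\tau^*$ thus has the Wald--Wolfowitz property up to $o(1)$ observations, for every bounded i.i.d.\ law of the sizes. For equal groups it has this property among all tests.
\end{remark}

\begin{remark}
\citet{NP} allow a general cost $c(n)$ for a group of size $n$. By Wald's identity, the average cost of an ordinary test is $E_i\tau\cdot Ec(\nu)/E\nu$. So \eqref{m2} and \eqref{m3} extend to every such cost after multiplication by this factor. This argument does not apply to \eqref{m1}.
\end{remark}

\begin{remark}
We have no closed form for $\delta$, although it is determined by the recursion \eqref{bell}. Unbounded group sizes and non-normal observations are not covered. The lower bound in \eqref{m3} concerns the constraint \eqref{spend}, and says nothing about other ways of controlling the conditional error probabilities.
\end{remark}

\appendix
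\section{Appendix}

\subsection{Proof of Lemma \ref{stab}}

Enlarge $C$ so that it also bounds $|w|$ and the penalties. Let $w_M^\pm$ be the value of \eqref{w} when the problem is ended on leaving the box with terminal cost $\pm C$. Then $w_M^-\le w\le w_M^+$.

For fixed $M$, all costs in the box are bounded, and the laws of the paths on $[t,t+M]$ converge in total variation. Hence
\[
w_M^--o(1)\le w_n\le w_M^++o(1).
\]
It remains to show that $w_M^+-w_M^-\to0$ uniformly as $M\to\infty$.

Take a rule within $1/M$ of optimal for $w_M^-$, with $M\ge1$. Its expected running cost is at most $2C+1$. Let $\Theta_M$ be the time the unstopped motion spends below $0$ before leaving the box. By Markov's inequality, for each $J>0$ the rule leaves the box before stopping with probability at most
\[
P(\Theta_M\le J)+(2C+1)/J .
\]
The law of $\Theta_M$ does not involve the schedule, and $\Theta_M\to\infty$ in probability, uniformly for bounded $y$. So the probability of leaving the box tends to $0$ uniformly. Using the same rule for $w_M^+$ finishes the proof. $\Box$

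\subsection{Proof of Theorem \ref{reduction}}

We prove \eqref{red} in a slightly stronger form: the pair $(A,B)$ used to define $\lambda_0,\lambda_1,\mathcal L$ and $V$ may vary with $\theta$, provided it converges to the pair that defines $T$.

The expectation in \eqref{ito} is the cost in a stopping problem under $P_0$. Termination under $P_1$ is no restriction. Indeed, truncating a rule at $t_n$ and rejecting there increases $\mathcal L$ by at most $C\theta^{-2}P_0(\tau>t_n)$, which tends to $0$ as $n\to\infty$. Let $w^\theta(t,x)$ be the value of this problem started from $\Lambda_t=x$, with the looks after $t$.

For small $\theta$ the stopping costs are at least $-C$. This is clear except for acceptance at $x>B$, where it follows from $(g_0-V)(x)\ge e^{x-B}\psi(B-A)$. Conversely, one can wait for the first look after $\Lambda$ is outside $(A,B)$ and announce the corresponding decision. Since $g_d(\Lambda_t)$ is a $P_0$-martingale for fixed $d$, this costs at most $L+C$. Thus $|w^\theta|\le C$.

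Let $T_r$ be the exit time of $\Lambda$ from $(A+\theta r,B-\theta r)$. By \eqref{quad}, stopping before $T_r$ costs at least $cr^2-C$, which is not optimal if $r$ is large. Hence
\[
\inf\mathcal L=\theta^{-2}V(0)+E_0w^\theta(T_r,\Lambda_{T_r}).
\]

Use the coordinate $y=(B-x)/\theta$ near $B$ and $y=(x-A)/\theta$ near $A$. Since $\psi(u)=u^2+O(u^3)$, Lemma \ref{stab} applies. It shows that $w^\theta(t,B-\theta r)$ and $w^\theta(t,A+\theta r)$ both equal $w(t,r)+o(1)$, uniformly.

The density of $\theta^2T_r$ converges pointwise to that of $\theta^2T$, so the laws converge in total variation. Both times are independent of the schedule, and $w$ is bounded. This proves \eqref{red}.

Now take no penalties. Let $K(\alpha',\beta')$ be the infimum of $E_0\tau$ at levels $(\alpha',\beta')$ in the class considered. The lower bound in \eqref{red2} follows from \eqref{red} and \eqref{V0}.

For the upper bound, note that $K$ is convex, because tests can be mixed. By \eqref{V0}, $\theta^2K$ is within $L\theta^2$ of the smooth function $\theta^2W_0$ in a neighborhood of $(\alpha,\beta)$. The gradient of that function at $(\alpha,\beta)$ is $-(\lambda_0,\lambda_1)$. So any subgradients $-(\lambda_0^\theta,\lambda_1^\theta)$ of $\theta^2K$ at $(\alpha,\beta)$ converge to it.

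The map $(A,B)\mapsto(\lambda_0,\lambda_1)$ is a homeomorphism of $\{A<B\}$ onto $(0,\infty)^2$. Hence the stronger form of \eqref{red} applies to the multipliers $\lambda_i^\theta$, with a function $V^\theta$ in place of $V$. The subgradient inequality gives
\[
K(\alpha,\beta)+\theta^{-2}(\lambda_0^\theta\alpha+\lambda_1^\theta\beta)\le\inf\mathcal L=\theta^{-2}V^\theta(0)+E_0w(T,r)+o(1).
\]
Finally, \eqref{ito} for these multipliers and Wald's test with errors $(\alpha,\beta)$ gives $V^\theta(0)\le\theta^2W_0+\lambda_0^\theta\alpha+\lambda_1^\theta\beta$. The upper bound follows. $\Box$

\subsection{Proof of Lemma \ref{dom}}

In this subsection and the next, the schedule is fixed and time is multiplied by $\eps=\theta^2$. The looks are $s_k=\eps t_k$, and $\Lambda_s$ has unit variance and drift $\mp1/2$. The symbols $T$, $\tau^*$, $\lfloor s\rfloor$ and $\lceil s\rceil$ refer to the new scale. Define
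\begin{align*}
G_0(s,x)&=a_*(\lfloor s\rfloor)+P_0(\tau^*>s,\ \Lambda_s>x),&
G_0^W(s,x)&=a_*(s)+P_0(T>s,\ \Lambda_s>x),\\
G_1(s,x)&=b_*(\lfloor s\rfloor)+P_1(\tau^*>s,\ \Lambda_s\le x),&
G_1^W(s,x)&=b_*(s)+P_1(T>s,\ \Lambda_s\le x).
\end{align*}
Put $F_i=G_i^W-G_i$ and $\Delta=F_1+e^xF_0$. These differences vanish at $s=0$. We have
\begin{equation}\label{risk}
G_1+e^xG_0=b_*(\lfloor s\rfloor)+e^xa_*(\lfloor s\rfloor)+E_0\big[\min(e^{\Lambda_s},e^x);\ \tau^*>s\big],
\end{equation}
and similarly for Wald's test. Consequently
\begin{equation}\label{deriv}
\partial_x\Delta=e^xF_0,\qquad \Delta-\partial_x\Delta=F_1 .
\end{equation}

Between looks only Wald's test stops, and it does so at $A$ and $B$. Therefore, between looks,
\begin{align}
\partial_s\Delta&=\tfrac12(\partial_x^2-\partial_x)\Delta+a_*'(s)(e^x-e^B)^++b_*'(s)(1-e^{x-A})^+,\label{pdeD}\\
\partial_sF_0&=\tfrac12(\partial_x^2+\partial_x)F_0+a_*'(s)I_{\{x>B\}}-e^{-A}b_*'(s)I_{\{x<A\}}.\label{pdeF}
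\end{align}
At a look, \eqref{spend} shows that \eqref{risk} can only jump up, so $\Delta$ can only jump down. At a look before the final one there is no jump for $x\in[A_k,B_k]$.

We claim that $\Delta\ge0$. The source in \eqref{pdeD} is nonnegative, so the claim propagates between looks. At a look before the final one, it persists on $[A_k,B_k]$. For $x>B_k$ we have $G_0=a_*(s_k)\le G_0^W$, so $\Delta$ is nondecreasing there by \eqref{deriv}. For $x<A_k$ we have $F_1\ge0$, so $e^{-x}\Delta$ is nonincreasing there. Thus $\Delta(s_k,\cdot)\ge0$ everywhere. From the final look on, the claim is immediate from \eqref{risk}.

Let $D_k=P_0(T>s_k)-P_0(\tau^*>s_k)$. By \eqref{risk}, $D_k=\lim_{x\to-\infty}e^{-x}\Delta(s_k,x)\ge0$. This proves the lemma. $\Box$

\medskip
Taking $x=A$ in \eqref{risk} also gives
\begin{equation}\label{Dk}
0\le D_k\le e^{-A}\Delta(s_k,A),\qquad\text{with equality on the right if }A_k\ge A .
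\end{equation}

\subsection{Proof of Theorem \ref{spending}}

Put $D(s)=D_k$ for $s_k\le s<s_{k+1}$, and $\overleftarrow w(s,y)=w_{-\omega}(-s/\eps,y)$. In the new time scale, $E_0\lceil T\rceil-E_0\tau^*=\int_0^\infty D(s)\,ds$, and the $P_0$-density of $T$ is $f=a_*'+e^{-A}b_*'$. We must show that
\begin{equation}\label{goal}
\eps^{-1}\int_0^\infty D(s)\,ds=\int_0^\infty f(s)\,\overleftarrow w(s,\sqrt L)\,ds+o(1).
\end{equation}

\emph{Step 1: a bound on $\Delta$.} In the strip $A<x<B$, equation \eqref{pdeD} has no source, and the jumps of $\Delta$ are downward. Also $G_0\ge a_*(\lfloor s\rfloor)$ and $G_1\ge b_*(\lfloor s\rfloor)$. So \eqref{deriv} gives
\[
\partial_x\Delta(s,B)\le e^B\{a_*(s)-a_*(\lfloor s\rfloor)\},\qquad
(\Delta-\partial_x\Delta)(s,A)\le b_*(s)-b_*(\lfloor s\rfloor).
\]
Both right-hand sides are at most $C\eps\min\{e^{-s/8},\zeta(s)\}$, where $\zeta(s)=\sup_{u\le s}f(u)$.

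The function $\chi(x)=2+x-A$ satisfies $\chi''-\chi'=-1$, $\chi'(B)=1$ and $(\chi-\chi')(A)=1$. Hence $C\eps e^{-cs}\chi(x)$ is a supersolution of this boundary value problem for small $c$ and large $C$. So is $C\eps\zeta(s')\chi(x)$ on any time interval $[0,s']$. The maximum principle, applied from one look to the next, yields
\begin{equation}\label{apriori}
0\le\Delta(s,x)\le C\eps\min\{e^{-cs},\zeta(s)\},\qquad A\le x\le B .
\end{equation}
In particular $0\le D_k\le C\eps$.

\emph{Step 2: $|F_0|\le C\eps$ and $|F_1|\le C\eps$ everywhere.} Put
\[
U_k=a_*(s_k)+P_0(\tau^*>s_k)=G_0^W(s_k,-\infty)-D_k .
\]
At every look, including the final one and those after it,
\begin{equation}\label{clip}
G_0(s_k,x)=\min\big\{U_k,\ \max\{a_*(s_k),\,G_0(s_k-,x)\}\big\}.
\end{equation}
From $(s,x)$, run a Brownian motion with drift $1/2$ backward in time, at most until time $0$. Its generator is the operator in \eqref{pdeF}.

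For the upper bound, stop the motion on entering $[B,\infty)$, or at a look where $G_0=U_k$. Until then the source in \eqref{pdeF} and the jumps of $F_0$ are nonpositive. So $F_0(s,x)$ is at most the expected value of $F_0$ at the stopping point. On $[B,\infty)$ we have $F_0(s,\cdot)\le a_*(s)-a_*(\lfloor s\rfloor)\le C\eps$. Where $G_0=U_k$ we have $F_0\le D_k\le C\eps$.

For the lower bound, stop the motion on entering $(-\infty,A]$, or at a look where $G_0=a_*(s_k)$. Until then the source and the jumps are nonnegative. At such a look $F_0\ge0$. For $x\le A$ and $s_k\le s<s_{k+1}$,
\[
G_0^W(s,x)\ge G_0^W(s_k,-\infty)-C\eps\ge U_k-C\eps\ge G_0(s,x)-C\eps .
\]
This proves the bound on $F_0$. The bound on $F_1$ follows by symmetry.

\emph{Step 3: behavior at the thresholds.} Fix $\mathcal I=[s',s'']\subset(0,\infty)$. The density of Wald's unstopped paths vanishes at $B$ and has slope $-2a_*'(s)$ there. So, uniformly for bounded $y$ and for $s$ in a neighborhood of $\mathcal I$,
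\begin{equation}\label{taylor}
G_0^W(s,B-\theta y)-a_*(s)=\eps\,a_*'(s)\{(y^+)^2+o(1)\}.
\end{equation}
Take a large fixed $r\ge\sqrt L$, and put $A'=A+\theta r$ and $B'=B-\theta r$. By \eqref{taylor} and Step 2, $G_0(s_k,B')>a_*(s_k)$ for all looks in this neighborhood when $\theta$ is small. So these looks precede the final one, and $B_k>B'$. Symmetrically, $A_k<A'$.

Near $B$, equation \eqref{clip} therefore reduces to
\[
F_0(s_k,x)=\min\{F_0(s_k-,x),\ G_0^W(s_k,x)-a_*(s_k)\}.
\]
Together with \eqref{pdeF}, this is the dynamic programming equation of a stopping problem for the backward motion. The running cost is $a_*'I_{\{x>B\}}$, and the stopping cost is \eqref{taylor}.

Return to the original time unit, use the coordinate $y=(B-x)/\theta$, and divide all costs by $\eps a_*'(s)$, where $s\in\mathcal I$ is the starting time. Then condition (i) of Lemma \ref{stab} holds for the schedule $-\omega$, and Step 2 gives condition (ii). Treating the lower threshold in the same way, we obtain
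\begin{equation}\label{layer}
\begin{aligned}
F_0(s-,B-\theta y)&=\eps\,a_*'(s)\{\overleftarrow w(s,y)+o(1)\},\\
F_1(s-,A+\theta y)&=\eps\,b_*'(s)\{\overleftarrow w(s,y)+o(1)\},
\end{aligned}
\end{equation}
uniformly for $s\in\mathcal I$, bounded $y$, and all schedules.

At a look, $\overleftarrow w(s_k,0)\ge1/2$, because the motion must run for at least one unit of time. Hence $F_1(s_k-,A)>0$, that is, $G_1(s_k-,A)<b_*(s_k)$. This means $A_k>A$, so equality holds in \eqref{Dk} for $s_k\in\mathcal I$.

\emph{Step 4: summation.} By Step 2, $|\partial_x\Delta|\le C\eps e^x$. The source in \eqref{pdeD} vanishes on $[A,B]$ and is locally Lipschitz. Solving \eqref{pdeD} over one gap therefore gives $\Delta(s,A')=\Delta(\lfloor s\rfloor,A)+O(\eps^{3/2})$. It follows that
\[
\int_{\mathcal I}D(s)\,ds=\int_{\mathcal I}e^{-A'}\Delta(s,A')\,ds+o(\eps).
\]

Let $J(s)=\int_{A'}^{B'}e^{-x}\Delta(s,x)\,dx$. By Step 3, $J$ has no jumps on $\mathcal I$. By \eqref{pdeD} and \eqref{deriv},
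\[
2J'(s)=F_0(s,B')-F_0(s,A')=F_0(s,B')+e^{-A'}F_1(s,A')-e^{-A'}\Delta(s,A').
\]
Integrating over $\mathcal I$ and using \eqref{layer},
\[
\eps^{-1}\int_{\mathcal I}D(s)\,ds=\int_{\mathcal I}f(s)\,\overleftarrow w(s,r)\,ds-2\eps^{-1}\{J(s'')-J(s')\}+o(1).
\]
By \eqref{shift}, $r$ can be replaced by $\sqrt L$ with a further error $o(1)$.

By \eqref{apriori} and \eqref{Dk}, the term involving $J$ and the integrals outside $\mathcal I$ in \eqref{goal} are together at most $C\{\zeta(s')+s'+e^{-cs''}\}$. Here $C$ does not depend on $\mathcal I$. Let $\theta\to0$, and then let $s'\to0$ and $s''\to\infty$. This proves \eqref{goal}. $\Box$

\subsection{Proof of Lemma \ref{reversal}}

We return to the original time scale. Let $\gamma_-=\min\gamma$ and $\gamma_+=\max\gamma$, and first fix a schedule.

Each time $Y$ visits $\gamma_-$, it is stopped by the next look with probability at least $1/2$. Hence $\sigma$ is finite and $E_{t,y}Y_\sigma^2<\infty$, with a bound that is uniform over schedules and $y\ge\gamma_-$. Apply It\^o's formula up to $\sigma\wedge t_k$ and let $k\to\infty$. Since $Y>\gamma_-$ at the looks before $\sigma$, dominated convergence gives, for every $x$,
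\begin{equation}\label{occ}
E_{t,y}\int_t^\sigma I_{\{Y_s<x\}}ds=E_{t,y}\big((x-Y_\sigma)^+\big)^2-\big((x-y)^+\big)^2 .
\end{equation}
The same holds for the backward motion. Taking $x=0$ shows that, from a level $y\ge0$, the cost of a threshold rule in \eqref{w} without penalties is $E_{t,y}Y_\sigma^2$.

\emph{Step 1: time reversal.} Put $q(t,y)=2(y-E_{t,y}Y_\sigma)$. In this definition a look at time $t$ itself counts, so that $q(t_k,y)=0$ for $y\le\gamma(Z_k)$. By \eqref{occ}, $q(t,y)$ is the expected time spent in $(x,x+1)$ before $\sigma$, for any $x\ge\max(y,\gamma_+)$. In particular $q\ge0$.

Let $p(t,y;s,y')$ be the transition density of the motion killed at $\sigma$. The Gaussian kernel is symmetric, so this is also the density for the killed backward motion to go from $(s,y')$ to $(t,y)$. By stationarity, $E^*p(0,y;s,y')=E^*p(-s,y;0,y')$.

Let $x\ge\gamma_+$, and integrate this identity over $s>0$, $y<x$ and $y'\in(x,x+1)$. The right side becomes the expected time that the backward motion spends below $x$. By \eqref{occ},
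\begin{equation}\label{rev}
E^*\int_{-\infty}^xq(0,y)\,dy=E^*(x-\Yb)^2=x^2+E^*\Yb^2 .
\end{equation}
The quantity $E^*E_{0,y}Y_\sigma$ does not depend on $y\ge\gamma_+$. Differentiating \eqref{rev} shows that it is $0$.

\emph{Step 2: averaging over the future.} Let $\bar q(z,y)=E[q(t_k,y)\mid Z_k=z]$. We claim that
\begin{equation}\label{qbar}
\bar q(z,y)=2y+O(y^{-2}),\qquad y\to\infty .
\end{equation}
Let $f_y$ be the density of the time needed to descend from $y$ to $\gamma_+$. Then
\[
y-\tfrac12\bar q(z,y)=\int_0^\infty N_z(s)f_y(s)\,ds,\qquad
N_z(s)=E\big[E_{t_k+s,\gamma_+}Y_\sigma\ \big|\ Z_k=z\big].
\]

Let $\ell$ be the greatest common divisor of the possible group sizes. Observe, at the times $t_k+n\ell$, the time remaining to the next look and the value of $Z$ at that look. This pair is a finite Markov chain. Its law converges from every initial state to the same limit, by the renewal theorem, and so it converges geometrically.

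Hence $N_z(s)=N(s)+O(e^{-cs})$, where $N$ is bounded and has period $\ell$. The mean of $N$ over a period is $E^*E_{0,\gamma_+}Y_\sigma=0$, so $N$ has a bounded primitive. The density $f_y$ is unimodal with maximum $O(y^{-2})$. Integration by parts now gives \eqref{qbar}.

By \eqref{qbar}, we can define $h$ and $\phi$ by
\begin{equation}\label{hphi}
h(z,y)=\int_{-\infty}^y\bar q(z,x)\,dx=y^2+\phi(z)+O(1/y),\qquad y\to\infty .
\end{equation}
If $\gamma$ is constant, neither function depends on $z$.

\emph{Step 3: proof of (a).} On the time-stationary schedule, let $\Gamma=\lceil0\rceil$ and let $Z$ be the state at that look. The law of $Z$ is that of $Z_k$, biased by $\nu_k$. The later gaps are i.i.d.\ and independent of $(\Gamma,Z)$. Also $q(0,\cdot)=Q_\Gamma q(\Gamma,\cdot)$. So the left side of \eqref{rev} equals
\[
E^*\big[Q_\Gamma h(Z,\cdot)(x)\big]=x^2+\mu+E^*\phi(Z)+o(1),\qquad x\to\infty .
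\]
Comparison with the right side gives (a).

\emph{Step 4: proof of (b).} Let $\Pi$ be the transition operator of the chain $(Z_k,Y_{t_k})$. Then $\bar q=I_{\{y>\gamma(z)\}}\Pi\bar q$ and $\Pi\bar q\ge0$. Integrating in $y$,
\[
h=(\Pi h-\rho)^+,\qquad\text{where }\rho(z)=\Pi h(z,\gamma(z)).
\]
Letting $y\to\infty$ and using \eqref{hphi}, we find $\rho=E\nu+\Pi\phi-\phi$.

The function $v(z,y)=(y^+)^2+\phi(z)-h(z,y)$ is bounded and tends to $0$ as $y\to\infty$. Let $\psi_0(y)$ be the expected running cost over one gap, starting from $y$. Since $\psi_0+\Pi(y^+)^2=(y^+)^2+E\nu$,
\[
\psi_0+\Pi v=(y^+)^2+\phi-(\Pi h-\rho).
\]
Therefore
\[
v=\min\{(y^+)^2+\phi,\ \psi_0+\Pi v\}.
\]
The first term attains the minimum for $y\le\gamma(z)$, and the second for $y>\gamma(z)$.

Thus $v$ is a bounded solution of the dynamic programming equation, and the associated rule $\sigma$ is finite. By optional stopping, $v$ is the value at a look and $\sigma$ is optimal. From any time $t$, the next look is at most $L$ away. Hence $w(t,y)\to0$ uniformly as $y\to\infty$. $\Box$

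\subsection{Proof of Lemma \ref{memory}}

The reversed sizes are again i.i.d., so we may argue in forward time with thresholds that depend on the next $m$ sizes.

Let $u_k^{(m)}$ be the result of $m$ steps of \eqref{bell}, started with $(y^+)^2$ in place of $u_{k+m}^+$. It depends only on $\nu_{k+1},\dots,\nu_{k+m}$. The function $(y^+)^2-u_k^{(m)}$ is the value of the boundary problem ended free of charge at $t_{k+m}$, so it lies in $(0,L]$. By Lemma \ref{stab},
\begin{equation}\label{um}
u_k^{(m)}(y)\to u_k(y)\quad\text{as }m\to\infty,\quad\text{uniformly over schedules and bounded }y .
\end{equation}
By induction, $u_k^{(m)}$ is continuous and strictly increasing. Its only zero lies in $(0,\sqrt L]$. Take this zero as the threshold at the $k$th look.

For any finite rule, the dynamic programming equation gives
\begin{equation}\label{gap}
\text{cost}-w_\omega(t,y)=E_{t,y}\sum_{k:\,t_k>t}\Big[u_k^+(Y_{t_k})I_{\{\sigma=t_k\}}+u_k^-(Y_{t_k})I_{\{\sigma>t_k\}}\Big].
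\end{equation}
For our rule, a term can be nonzero only if $Y_{t_k}\in[0,\sqrt L]$, and it is then at most $|u_k-u_k^{(m)}|(Y_{t_k})$. After such a look, the motion is below $0$ at the next look with probability at least $P(\xi<-\sqrt L)$. So the expected number of such looks is bounded.

By \eqref{um}, the right side of \eqref{gap} tends to $0$ uniformly as $m\to\infty$. The cost of the rule from the level $\sqrt L$ is $EY_\sigma^2$. Averaging over the schedule gives $E^*\Yb^2\le\kappa+\eta$ for large $m$. Subtracting $E^*\Yb$ from the thresholds centers $\Yb$ and does not increase its second moment. $\Box$

\subsection{Proof of Theorem \ref{main}}

Note that $E\nu^2/(4E\nu)=\mu/2$ and $\delta=\mu/2-\kappa$. Corollary \ref{ergodic} gives \eqref{m1}, and also
\begin{equation}\label{upper}
K_i^{\rm s}\le E_i\tau^*=W_i+\mu-\kappa+o(1)=W_i+\mu/2+\delta+o(1).
\end{equation}

\emph{Proof of \eqref{m2}.} Apply Lemma \ref{reversal} with the constant threshold $\gamma_0$ for which $E^*\Yb=0$. Then $\phi$ is a constant.

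On the time-stationary schedule, starting from any high level, $Y_\sigma$ has the same law as $\Yb$. So the mean cost of $\sigma$, including the penalty, is $E^*\Yb^2+\phi$. By (b) this is $0$, and by (a) $\phi=E^*\Yb^2-\mu$. Hence $E^*\Yb^2=\mu/2$ and $\phi=-\mu/2$.

Removing the constant penalty, we see that the ordinary boundary problem satisfies $w(t,r)\to\mu/2$ as $r\to\infty$, uniformly in $t\ge mL$. In \eqref{red2}, let $\theta\to0$ and then $r\to\infty$. This gives \eqref{m2}.

\emph{Proof of \eqref{m3}.} Fix $\eta>0$ and take $m$ and $\gamma$ from Lemma \ref{memory}. Add the constant $\mu-E^*\Yb^2$ to the function $\phi$ of Lemma \ref{reversal}. The new $\phi$ satisfies $E[\nu_k\phi(Z_k)]=0$. Its boundary problem satisfies
\begin{equation}\label{cert}
w(t,r)\ge\mu-\kappa-2\eta\qquad\text{for all }t\ge mL\text{ and all large }r .
\end{equation}

For $n\in\ell\mathbb N$, with $\ell$ as above, let $k(n)$ be the index of the first look at or after $n$. By the renewal theorem,
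\[
E\phi(Z_{k(n)})\to E[\nu_k\phi(Z_k)]/E\nu=0 .
\]
Choose $n_0\ge mL$ such that $E\phi(Z_{k(n)})\le\eta$ for $n>n_0$. Put $\phi_k=\phi(Z_k)$ if $t_k>n_0+L$, and $\phi_k=\min\phi\le0$ otherwise. Then $E\phi_{k(n)}\le\eta$ for every $n\in\ell\mathbb N$, and \eqref{cert} still holds for $t>n_0+L$.

Consider any error-spending test. For small $\theta$ the multipliers in \eqref{lagr} are positive. Since $a$ is nonrandom, \eqref{spend} gives
\begin{align*}
E\sum_k(\theta^{-2}\lambda_0+\phi_k)\alpha_k
&\le\sum_{n\in\ell\mathbb N}\big(\theta^{-2}\lambda_0+E\phi_{k(n)}\big)\{a(n)-a(n-\ell)\}\\
&\le(\theta^{-2}\lambda_0+\eta)\alpha .
\end{align*}
The terms with $\beta_k$ are bounded in the same way. As $\alpha+e^{-A}\beta=1$,
\[
\mathcal L\le E_0\tau+\theta^{-2}(\lambda_0\alpha+\lambda_1\beta)+\eta .
\]
Combine this with \eqref{red}, \eqref{V0} and \eqref{cert}, and note that $P_0(T\le n_0+L)\to0$. We obtain
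\[
E_0\tau\ge W_0+\mu-\kappa-3\eta+o(1),
\]
where the remainder does not depend on the test or on its spending functions. Since $\eta$ is arbitrary, this and \eqref{upper} prove \eqref{m3} and the assertion about $\tau^*$.

\emph{The range of $\delta$.} We have $\delta\ge0$ because $K_0^{\rm f}\le K_0$, and $\delta<\mu/2$ because $w_\omega>0$. If $\nu$ is constant, then $K_0^{\rm f}=K_0$ and $\delta=0$.

Conversely, let $\delta=0$. From a high level, the rule with the constant threshold $\gamma_0$ has mean cost $\mu/2=\kappa$ without penalties. It is therefore optimal for almost every schedule, and all terms in \eqref{gap} vanish. The position at the first look has a positive density on the whole line. Since $u_k$ is continuous in $y$, it follows that $u_k(\gamma_0)=0$ for almost every sequence $(\nu_{k+1},\nu_{k+2},\dots)$.

By \eqref{um}, $u_k(\gamma_0)$ is a continuous function of this sequence in the product topology. Hence it vanishes at each constant sequence $(n,n,\dots)$ with $P(\nu=n)>0$.

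For such a sequence, Brownian scaling gives $u_k(y)=n\,u(y/\sqrt n)$, where $u$ corresponds to groups of size one. The function $u$ is nondecreasing by \eqref{um}, hence strictly increasing by \eqref{bell}, and $u(0)<0$. So it has a single zero $y_1>0$. Then $\gamma_0=y_1\sqrt n$ for every possible size $n$, and only one size is possible. $\Box$

\begin{thebibliography}{99}

\bibitem[Barber and Jennison(2002)]{BJ}
Barber, S. and Jennison, C. (2002). Optimal asymmetric one-sided group sequential tests. \emph{Biometrika} 89, 49--60.

\bibitem[Bartroff(2007)]{Ba}
Bartroff, J. (2007). Asymptotically optimal multistage tests of simple hypotheses. \emph{Annals of Statistics} 35, 2075--2105.

\bibitem[Cheng et~al.(2006)]{CCCS}
Cheng, L., Chen, X., Chadam, J. and Saunders, D. (2006). Analysis of an inverse first passage problem from risk management. \emph{SIAM Journal on Mathematical Analysis} 38, 845--873.

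\bibitem[Chernoff(1965)]{Ch}
Chernoff, H. (1965). Sequential tests for the mean of a normal distribution IV (discrete case). \emph{Annals of Mathematical Statistics} 36, 55--68.

\bibitem[Eales and Jennison(1992)]{EJ}
Eales, J. D. and Jennison, C. (1992). An improved method for deriving optimal one-sided group sequential tests. \emph{Biometrika} 79, 13--24.

\bibitem[Ekstr\"om and Janson(2016)]{EkJ}
Ekstr\"om, E. and Janson, S. (2016). The inverse first-passage problem and optimal stopping. \emph{Annals of Applied Probability} 26, 3154--3177.

\bibitem[Ham et~al.(2026)]{HJZ}
Ham, D. W., Jasin, S. and Zhao, X. (2026). A general framework for optimal group sequential testing via mixed-integer linear programming. arXiv:2605.03406.

\bibitem[Jennison(1987)]{J87}
Jennison, C. (1987). Efficient group sequential tests with unpredictable group sizes. \emph{Biometrika} 74, 155--165.

\bibitem[Lan and DeMets(1983)]{LD}
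Lan, K. K. G. and DeMets, D. L. (1983). Discrete sequential boundaries for clinical trials. \emph{Biometrika} 70, 659--663.

\bibitem[Mukhopadhyay and de Silva(2008)]{MdS}
Mukhopadhyay, N. and de Silva, B. M. (2008). Theory and applications of a new methodology for the random sequential probability ratio test. \emph{Statistical Methodology} 5, 424--453.

\bibitem[Novikov(2022)]{No}
Novikov, A. (2022). Group sequential hypothesis tests with variable group sizes: optimal design and performance evaluation. arXiv:2210.07203.

\bibitem[Novikov and Popoca-Jim\'enez(2021)]{NP}
Novikov, A. and Popoca-Jim\'enez, X. I. (2021). Optimal group-sequential tests with groups of random size. arXiv:2110.04194.

\bibitem[Pampallona et~al.(2001)]{PTK}
Pampallona, S., Tsiatis, A. A. and Kim, K. (2001). Interim monitoring of group sequential trials using spending functions for the type I and type II error probabilities. \emph{Drug Information Journal} 35, 1113--1121.

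\bibitem[Siegmund(1979)]{Si}
Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. \emph{Advances in Applied Probability} 11, 701--719.

\bibitem[Tsiatis and Mehta(2003)]{TM}
Tsiatis, A. A. and Mehta, C. (2003). On the inefficiency of the adaptive design for monitoring clinical trials. \emph{Biometrika} 90, 367--378.

\bibitem[Wald(1947)]{Wald}
Wald, A. (1947). \emph{Sequential Analysis}. New York: Wiley.

\bibitem[Wald and Wolfowitz(1948)]{WW}
Wald, A. and Wolfowitz, J. (1948). Optimum character of the sequential probability ratio test. \emph{Annals of Mathematical Statistics} 19, 326--339.

\bibitem[Weiss(1953)]{We}
Weiss, L. (1953). Testing one simple hypothesis against another. \emph{Annals of Mathematical Statistics} 24, 273--281.

\end{thebibliography}

\end{document}
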